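\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{On the cost of using few distinct weights\\ in the maximal tail of a normalized Rademacher sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal tail of a normalized sum of $n$ independent Rademacher random variables is compared with the tails attainable with few distinct nonzero weights. For $n\ge400$, the largest factor lost by equal weights is shown to be exactly $n/8$, which is the factor in the counterexample of Zhubr and Pinelis. The maximal tail is determined up to absolute constants for all $n$ and all positive thresholds, and two distinct weights attain its order. A bounded number of distinct weights is shown to suffice up to any prescribed relative error, uniformly in $n$ and in the threshold.

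\medskip\noindent
\emph{AMS subject classifications:} Primary 60E15; secondary 60G50.

\noindent
\emph{Keywords:} probability inequalities, tail probabilities, Rademacher sums, sampling without replacement.
\end{abstract}

Let $\vp=(\vp_1,\dots,\vp_n)$ be a vector of independent Rademacher random variables (r.v.'s), and let $|\cdot|$ denote the Euclidean norm. For real $x$, put
\[
M_n(x):=\max\{\P(a\cdot\vp\ge x)\colon a\in\R^n,\ |a|=1\}.
\]
Let $M_n^{(q)}(x)$ be the same maximum over the vectors $a$ whose entries take at most $q$ distinct nonzero values. Thus, $M_n^{(1)}(x)$ is the largest of the tails at $x$ of the equally weighted sums $(\vp_1+\dots+\vp_j)/\sqrt j$ with $j\le n$. All these functions vanish for $x>\sqrt n$.

Much is known about $M:=\sup_nM_n$. Bentkus and Dzindzalieta \cite{BD} found the best constant in its comparison with the normal tail. Pinelis \cite{P12} showed that $M(x)$ is asymptotic to that tail as $x\to\infty$. Keller and Klein \cite{KK} proved that $M=\frac14$ on $(1,\sqrt2\,]$. However, the normal tail is exponentially larger than $M_n(x)$ when $x$ is of order $\sqrt n$.

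To describe the bounds that take $n$ into account, for $0<x\le\sqrt n$ write
\begin{equation}\label{eq:k}
\frac{n-x\sqrt n}2=k-\theta,\quad k\in\{1,\dots,n\},\quad 0<\theta\le1;
\qquad T_l:=2^{-n}\sum_{i\le l}\binom ni.
\end{equation}
The tail at $x$ of $B_n:=(\vp_1+\dots+\vp_n)/\sqrt n$ equals $T_{k-1}$, and $\theta$ locates $x$ between two consecutive atoms of $B_n$. Eaton \cite{E} proved that
\begin{equation}\label{eq:eaton}
\E(a\cdot\vp-t)_+^3\le\E(B_n-t)_+^3\qquad\text{for }|a|=1,\ t\in\R.
\end{equation}
From this Pinelis \cite{P99} derived the bound
\begin{equation}\label{eq:LC}
M_n(x)\le c_3\,T_k^{1-\theta}\,T_{k-1}^{\theta}\le c_3T_k,\qquad c_3:=2e^3/9<4.47;
\end{equation}
see also \cite[Theorem~2.2 and (3.8)]{P07}.

The conjecture attributed to Edelman, that $M=\sup_nM_n^{(1)}$, was disproved by Pinelis \cite{P15}. Its finite-dimensional form, $M_n=M_n^{(1)}$, was disproved by Zhubr \cite{Z}, whose results are quoted here as reported in \cite{P15}. Both used the vectors
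\begin{equation}\label{eq:ZP}
a=\frac1x\Big(1-\frac2{n-1},\dots,1-\frac2{n-1},\,1\Big)\in\R^n,
\qquad x=\sqrt{n-4+\frac4{n-1}},
\end{equation}
for which $\P(a\cdot\vp\ge x)=n2^{-n}$. For the dimension-free problem, Pinelis then asked whether two distinct weights, or some fixed number of them, always suffice.

In this note we measure what is lost by using few distinct weights. First, in all large dimensions, no counterexample beats equal weights by a greater factor than \eqref{eq:ZP} does.

\begin{theorem}\label{th:1}
Let $n\ge400$. Then for all $x\le\sqrt n$
\[
M_n(x)\le\frac n8\,M_n^{(1)}(x),
\]
with equality if and only if $x>0$ and $n-4+\frac4n<x^2\le n-4+\frac4{n-1}$.
\end{theorem}

To find the order of $M_n(x)$ at other thresholds, a different construction is needed. It is suggested by the following heuristics. Suppose that $k/n$ is small, and start with the sign vectors having $k$ minuses. The last weight in \eqref{eq:ZP} forces a plus. To raise the threshold from the atom to $x$, one has to force about $\theta n^2/k^2$ pluses, which retains a proportion of only about $e^{-\theta n/k}$ of the sign vectors. One may instead require a \emph{minus} somewhere in a block of $m\approx1/\theta$ places, which retains a proportion of about $k/(\theta n)$. This leads to weights proportional to
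\begin{equation}\label{eq:new}
\Big(\underbrace{1-\tfrac2m,\dots,1-\tfrac2m}_{m},\ \underbrace{1-\tfrac{2(k-1)}{n-m},\dots,1-\tfrac{2(k-1)}{n-m}}_{n-m}\Big).
\end{equation}
Together with equal weights, these turn out to be optimal up to a constant factor. Below, $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

\begin{theorem}\label{th:2}
For all $n\ge1$ and $0<x\le\sqrt n$, with $k$ and $\theta$ as in \eqref{eq:k},
\[
M_n(x)\asymp M_n^{(2)}(x)\asymp\Big(\frac{1-\theta}{T_k}+\frac\theta{T_{k-1}}\Big)^{-1}
\qquad\text{and}\qquad
\frac{M_n(x)}{M_n^{(1)}(x)}\asymp\frac1{\theta+k/n}.
\]
\end{theorem}

So, the right interpolation between the binomial tails is the harmonic one. The geometric interpolation in \eqref{eq:LC} can be too large by a factor of order $n/\ln n$: take $k=1$ and $\theta=1/\ln n$. The constant factor lost by two weights does not tend to $1$:

\begin{proposition}\label{prop}
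If $x=\sqrt{n-\frac{15}2+\frac4{n-9}}$ and $n\to\infty$, then
\[
M_n^{(3)}(x)\ge\big(\tfrac98-o(1)\big)M_n^{(2)}(x).
\]
\end{proposition}

However, the approximate form of Pinelis's question has a positive answer, uniformly over all dimensions and thresholds.

\begin{theorem}\label{th:3}
For each $\kappa>0$ there is a $q$ such that $M_n^{(q)}(x)\ge(1-\kappa)M_n(x)$ for all $n\ge1$ and all $x\in\R$.
\end{theorem}

To prove these results, we restate the problem in terms of Euclidean balls. Identify $\vp$ with the set $S\subseteq[n]:=\{1,\dots,n\}$ of its minuses and with the indicator vector $\xi=(\one-\vp)/2$, where $\one:=(1,\dots,1)$. For $0<x\le\sqrt n$, put
\begin{gather*}
R_s:=s(1-s/n),\qquad R:=R_{k-\theta}=(n-x^2)/4,\\
\alpha:=k/n,\qquad \eta:=R_k-R=\theta\big(1-\tfrac{2k-\theta}n\big),\\
A(y):=\{S\colon|\xi-y|^2\le R\}\quad\text{for }y\in\R^n.
\end{gather*}
With $p:=\one-2y$, the condition $S\in A(y)$ reads $2p\cdot\vp\ge|p|^2+x^2$. It implies $(p/|p|)\cdot\vp\ge x$, and it is equivalent to this inequality if $|p|=x$. Hence
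\[
N:=2^nM_n(x)=\max_y|A(y)|,
\]
and $N_q:=2^nM_n^{(q)}(x)$ is the maximum of $|A(y)|$ over the centres $y$ taking at most $q$ values other than $\frac12$. In both maxima one may assume $y\in[0,\frac12]^n$, by replacing each $y_i$ with $\max(0,\min(y_i,1-y_i))$. Then $A(y)$ is a down-set, that is, it is closed under taking subsets. In particular, all its members satisfy $|S|\le4R\le4k$.

Let $\P_l$ be the uniform distribution on the $l$-subsets of $[n]$. If $|S|=l\ge1$, $\beta:=l/n$, and $z:=y-\beta\one$, then
\begin{equation}\label{eq:id}
|\xi-y|^2=R_l-2(\xi-\beta\one)\cdot z+|z|^2.
\end{equation}
Also, for $w\in\R^n$ with mean entry $\bar w$,
\begin{equation}\label{eq:mom}
\Var_l(\xi\cdot w)=\tfrac{l(n-l)}{n(n-1)}|w-\bar w\one|^2\le\beta|w|^2,
\qquad
\ln\E_le^{\xi\cdot w}\le\beta\sum_i(e^{w_i}-1),
\end{equation}
the latter by Maclaurin's inequality. Next, suppose that $y=\frac12$ on a block $I_0$ and that $y$ is constant on each of the remaining blocks $I_j$ of a partition of $[n]$. Then, with $s_j:=|S\cap I_j|$,
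\begin{equation}\label{eq:blocks}
|\xi-y|^2\ge\tfrac14|I_0|+\sum_{j\ge1}s_j\big(1-s_j/|I_j|\big),
\end{equation}
with equality if $y=s_j/|I_j|$ on each $I_j$, $j\ge1$. Finally, put $\rho:=k/(n-k+1)\ge\alpha$. We shall often use the relation $\binom n{k-1}=\rho\binom nk$ and, for $j,m\ge0$, the bounds
\begin{gather*}
\tbinom n{k+j}\le\alpha^{-j}\tbinom nk,\qquad
\tbinom n{k-j}\le\rho^j\tbinom nk,\qquad
T_k\le\tfrac{n+1}kT_{k-1},\\
\tbinom{n-m}{k-1}\ge\big(1-\tfrac{m(k-1)}n\big)\tbinom n{k-1}.
\end{gather*}

The first lemma rests on the variance argument behind the Plotkin and Johnson bounds.

\begin{lemma}\label{lem:small}
Let a nonempty down-set $D$ lie in a ball of squared radius $r<1$. If $D$ contains a two-element set, then $|D|\le32$, and $|D|\le8$ if $r<\frac9{10}$. Otherwise, $D$ consists of $\emptyset$ and at most $1/(1-r)$ singletons.
\end{lemma}

\begin{proof}
For any distribution on $D$ one has $r\ge\sum_i\Var\xi_i$. The uniform distribution on $m$ singletons gives $r\ge1-1/m$.

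Suppose that $D$ contains a pair and $m\ge1$ singletons disjoint from it. Give each of these singletons probability $u/m$ and the pair probability $1-u$, where $u=3m/(4m+2)$. Then $r\ge3u-(2+1/m)u^2=9m/(8m+4)$. So $m\le3$, and $m\le1$ if $r<\frac9{10}$. Thus $D$ lives on at most five coordinates, and on at most three if $r<\frac9{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For $x\le0$ one has $M_n^{(1)}(x)\ge\frac12$, so let $x>0$.

Let first $k=1$, so that $R<1-1/n$. If $R<\frac34$, then $N\le32<n/8$ by Lemma~\ref{lem:small}. Let $R\ge\frac34$. Consider a centre in $[0,\frac12]^n$ that equals $\frac12$ on $j$ coordinates and is constant on the rest. If $A(y)$ is nonempty, then $j\le3$. By \eqref{eq:blocks}, a singleton from the rest has squared distance at least $j/4+1-1/(n-j)\ge1-1/n$. Hence $N_1\le8$, and the centre $(\frac12,\frac12,\frac12,0,\dots,0)$ gives $N_1=8$. By Lemma~\ref{lem:small}, $N\le n$, and equality requires $R\ge1-1/(n-1)$. By \eqref{eq:ZP}, this condition is also sufficient. It describes exactly the interval in the theorem.

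It remains to show that $N/N_1<n/8$ for $k\ge2$. If $k\ge37$, then \eqref{eq:LC} gives $N/N_1\le c_3(n+1)/37<n/8$.

Let $2\le k\le36$. Apply Markov's inequality and \eqref{eq:eaton} with $t=(n-2k-2)/\sqrt n$ and with $t=(n-2k)/\sqrt n$. This yields
\[
N\le g\binom n{k-1}\min\Big\{\frac n{k(1+\theta)^3},\frac1{\theta^3}\Big\},
\qquad
g:=\sum_{j\ge0}(j+1)^3\rho^j=\frac{1+4\rho+\rho^2}{(1-\rho)^4}.
\]
Here $\rho<\frac1{10}$, so that $g<2.15$. Since $N_1\ge\binom n{k-1}$, this settles the cases $\theta\ge\frac25$ and $k\ge18$.

In the remaining case one has $\rho\le\frac{17}{384}$, $g<1.42$, and $R-R_{k-1}\ge(1-\theta)(1-\frac{33}{400})$. By \eqref{eq:blocks}, if $R-R_{k-1}\ge j/4$, then
\[
N_1\ge2^j\binom{n-j}{k-1}\ge2^j(1-0.04j)\binom n{k-1}.
\]
One may take $j=3$ for $\theta\le\frac16$ and $j=2$ for $\frac16<\theta<\frac25$. So $N/N_1$ is at most, respectively,
\[
\frac{1.42}{8\cdot0.88}\cdot\frac n2<0.101\,n
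\qquad\text{and}\qquad
\frac{1.42}{4\cdot0.92}\Big(\frac67\Big)^3\frac n2<0.122\,n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Here $R=\frac{15}8-\frac1{n-9}$. Take a centre with eight entries $\frac18$, with $n-9$ entries $\frac1{n-9}$, and with one entry $0$. Its ball contains every set that has at most one element in each of the first two blocks and none in the third. So $N_3\ge9(n-8)$.

Now let $y\in[0,\frac12]^n$ have blocks $I_0,I_1,I_2$ as in \eqref{eq:blocks}, of sizes $n_0$ and $n_1\le n_2$, and let $A(y)\ne\emptyset$. Then $n_0\le7$. We shall show that $|A(y)|\le8n+O(1)$.

If $n_1>32$, then by \eqref{eq:blocks} each member has at most one element outside $I_0$, and none unless $n_0\le3$. This gives the claim.

If $n_1\le32$ and $n$ is large, then each member has at most one element in $I_2$, and only $O(1)$ members have none. The traces of the other members on $I_0\cup I_1$ form a down-set $D$ in a ball of squared radius at most $R-1+1/n_2=\frac78+o(1)$. Suppose that $|D|>8$. By Lemma~\ref{lem:small}, $D$ consists of $\emptyset$ and eight singletons. Since $D$ is invariant under flips in $I_0$ and permutations of $I_1$, this forces $n_0=0$ and $n_1=8$. Then \eqref{eq:blocks} gives $R\ge\frac{15}8-\frac1{n-8}$, which is false. So $|D|\le8$, and the claim follows.
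\end{proof}

The main step toward Theorem~\ref{th:2} is to control the members of $A(y)$ of size at least $k$.

\begin{lemma}\label{lem:layers}
For each $\delta\in(0,\frac1{200}]$, the following holds when $\alpha$ is small enough in terms of $\delta$. Let
\[
y\in[0,\tfrac12]^n,\qquad I:=\{i\colon y_i>\delta\},\qquad b:=\lfloor\delta^2|I|/16\rfloor.
\]
Call a member $S$ of $A(y)$ of size $k+j$, $j\ge0$, \emph{heavy} if $|S\cap I|>j+b$ and \emph{light} otherwise. Then
\begin{itemize}
\item[(i)] the total number of heavy members is at most $(e^{64/\delta^2}\alpha)^{b+1}\binom nk$;
\item[(ii)] the number of light members of size $k+j$ is at most $\alpha^{2j+\eta/(4\delta)}\binom nk$.
\end{itemize}
\end{lemma}

\begin{proof}
Only the sizes $l=k+j\le4k$ occur. For them, $\beta:=l/n\le4\alpha\le\delta/2$ and $R_l-R\ge\eta+\frac{15}{16}j$.

Since $\P_l(|S\cap I|\ge t)\le(\beta|I|)^t/t!$, the number of heavy members is at most
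\[
\binom nk\sum_{j\ge0}\alpha^{-j}\frac{(4\alpha|I|)^{j+b+1}}{(j+b+1)!}\le\binom nk\alpha^{b+1}e^{4|I|}.
\]
As $|I|<16(b+1)/\delta^2$, this proves (i).

Let $z:=y-\beta\one$. For $i\in I$ one has $\delta/2\le z_i\le\frac12$. Hence $|z|^2\ge4b$, and $2(\xi_i-\beta)z_i-\frac12z_i^2\le\frac78\xi_i$ for $i\in I$. Put $Z:=2\sum_{i\notin I}(\xi_i-\beta)z_i$. By \eqref{eq:id}, every light member of size $l$ satisfies
\[
\eta+\tfrac{15}{16}j\le\tfrac78(j+b)+Z-\tfrac12|z|^2,
\qquad\text{whence}\qquad
Z\ge\eta+\tfrac j{16}+\tfrac14|z|^2.
\]
Take $\lambda:=\frac1{4\delta}\ln\frac1\alpha$. Since $|z_i|\le\delta$ for $i\notin I$, it follows from \eqref{eq:mom} that for small $\alpha$
\[
\ln\E_le^{\lambda Z}\le2\beta\lambda^2e^{2\lambda\delta}|z|^2\le8\sqrt\alpha\,\lambda^2|z|^2\le\tfrac14\lambda|z|^2.
\]
So, the light members have $\P_l$-probability at most $e^{-\lambda(\eta+j/16)}\le\alpha^{3j+\eta/(4\delta)}$, and (ii) follows.
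\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Let $\alpha_0>0$ be a small absolute constant. If $\alpha\ge\alpha_0$, then $T_k\asymp T_{k-1}$, and all the claims follow from \eqref{eq:LC}. So let $\alpha<\alpha_0$. Then $\eta\asymp\theta$, $2^nT_k\asymp\binom nk$, and $2^nT_{k-1}\asymp\alpha\binom nk$. It is therefore enough to prove that
\[
N\asymp N_2\asymp\frac\alpha{\alpha+\eta}\binom nk
\qquad\text{and}\qquad
N_1\asymp\binom n{k-1}.
\]

Take an optimal centre $y\in[0,\frac12]^n$, and let $\pi:=\P_k(S\in A(y))$. By \eqref{eq:id}, a $k$-set in $A(y)$ satisfies
\[
(\xi-\alpha\one)\cdot z\ge\tfrac12(\eta+|z|^2)\ge\sqrt\eta\,|z|,
\]
and there is no such set if $z=0$. Now \eqref{eq:mom} and Cantelli's inequality bound $\pi$. Lemma~\ref{lem:layers} with $\delta=\frac1{200}$ bounds the number of larger members. There are $O(\alpha)\binom nk$ sets of smaller size. Thus,
\begin{equation}\label{eq:upper}
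N=\big(\pi+O(\alpha)\big)\binom nk,\qquad\pi\le\frac\alpha{\alpha+\eta}.
\end{equation}

For the lower bound, let $m:=\lfloor1/(\eta+2\alpha)\rfloor\le n/2$, and suppose that $m\ge1$. Let $y=1/m$ on $m$ coordinates and $y=(k-1)/(n-m)$ on the others; this corresponds to \eqref{eq:new}. A set with one element in the first block and $k-1$ elements in the second has squared distance
\[
k-\frac1m-\frac{(k-1)^2}{n-m}\le k-\eta-2\alpha-\frac{(k-1)^2}n\le R.
\]
Hence
\begin{equation}\label{eq:lower}
N_2\ge m\binom{n-m}{k-1}\ge m(1-m\alpha)\,\alpha\binom nk\ge\frac\alpha{8(\alpha+\eta)}\binom nk.
\end{equation}
If $m=0$, the last of these lower bounds follows from $N_2\ge\binom n{k-1}$. Since $\eta\le1$, \eqref{eq:upper} and \eqref{eq:lower} match up to a constant factor.

Finally, let $y\in[0,\frac12]^n$ equal $\frac12$ on a block $I_0$ of size $j$ and be constant elsewhere. Let $S\in A(y)$ and $s:=|S\setminus I_0|$. Then $j,s\le4k$, and \eqref{eq:blocks} gives
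\[
R_k>R\ge R_s+\frac j4-\frac{js^2}{n(n-j)}\ge R_s+\frac j5.
\]
So $s<k$ and $j\le5(k-s)$. Therefore $\binom n{k-1}\le N_1\le\sum_{d\ge1}32^d\binom n{k-d}=O\big(\binom n{k-1}\big)$.
\end{proof}

For Theorem~\ref{th:3} we shall need three more lemmas. Two of them reduce the number of values of a vector while nearly preserving its behavior under $\P_l$. The first treats $l$ proportional to $n$. Its proof adapts Servedio's critical index argument \cite{S} and uses two classical inequalities, in which $C$ is an absolute constant.

H\"oglund's inequality \cite{H} concerns a nonconstant $w\in\R^n$ and $\beta=l/n\in(0,1)$. With $r:=|w-\bar w\one|$, it states that the Kolmogorov distance between the $\P_l$-law of $\xi\cdot w$ and $N(l\bar w,\beta(1-\beta)r^2)$ is at most
\[
\frac{C\sum_i|w_i-\bar w|^3}{r^3\sqrt{\beta(1-\beta)}}.
\]
The Kolmogorov--Rogozin inequality \cite{R} states that, for independent r.v.'s $X_j$,
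\[
Q\Big(\sum_jX_j\Big)\le C\Big(\sum_j\big(1-Q(X_j)\big)\Big)^{-1/2},
\]
where $Q(X):=\sup_t\P(t\le X\le t+d)$ for a fixed $d>0$.

\begin{lemma}\label{lem:dense}
For any $\omega,\kappa\in(0,\frac12)$ there is a $q$ with the following property. For each $n$ and each $w\in\R^n$ there is a $w'\in\R^n$ taking at most $q$ values such that $\sum w_i'=\sum w_i$, $|w'|=|w|$, and
\[
\sup_t|\P_l(\xi\cdot w\le t)-\P_l(\xi\cdot w'\le t)|\le\kappa
\qquad\text{whenever }\omega n\le l\le(1-\omega)n.
\]
\end{lemma}

\begin{proof}
We choose a small $\gamma>0$, then a large integer $J$, and then a much larger integer $L$. We may assume $n$ to be large in terms of these, since $w'=w$ works for $n\le q$.

Define sets $I_j$ recursively, starting with $I_0:=[n]$. Let $\mu_j$ be the mean of $w$ on $I_j$, and let $r_j^2:=\sum_{i\in I_j}(w_i-\mu_j)^2$. Pick $i_j\in I_j$ with the largest deviation $d_j:=|w_{i_j}-\mu_j|$, and put $I_{j+1}:=I_j\setminus\{i_j\}$. Then $r_{j+1}^2\le r_j^2-d_j^2$.

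To \emph{flatten} $w$ on $I_j$ is to replace it there by a vector that has the same $\mu_j$ and $r_j$ and is constant on each of two parts of $I_j$, whose sizes differ by at most one. The resulting vector has the same sum and norm as $w$ and takes at most $j+2$ values. Its deviations from $\mu_j$ on $I_j$ are at most $2r_j/\sqrt{|I_j|}$.

Suppose that $d_j\le\gamma r_j$ for some $j\le L$, and flatten $w$ on $I_j$. If $r_j=0$, nothing changes. Otherwise, condition on $S\setminus I_j$. By H\"oglund's inequality, the conditional laws of $\xi\cdot w$ and $\xi\cdot w'$ are both within $O(\omega^{-1/2}(\gamma+n^{-1/2}))$ of the same normal law. This suffices if $\gamma$ is small.

Suppose now that $d_j>\gamma r_j$ for all $j\le L$, and flatten $w$ on $I_L$. Put
\[
Y:=l\mu_L+\sum_{j<L}\xi_{i_j}(w_{i_j}-\mu_L).
\]
By \eqref{eq:mom}, both $\xi\cdot w-Y$ and $\xi\cdot w'-Y$ have mean $0$ and variance at most $r_L^2$. Moreover, $r_L^2\le(1-\gamma^2)^{L-J}r_J^2$.

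Since $|\mu_j-\mu_L|\le r_j/\sqrt{n-L}$, we have $|w_{i_j}-\mu_L|\ge s:=\gamma r_J/2>0$ for all $j<J$. The vector $(\xi_{i_j})_{j<L}$ is within $L^2/n$, in total variation, of a vector of independent Bernoulli$(l/n)$ r.v.'s. So, the Kolmogorov--Rogozin inequality with $d=s/2$ gives
\[
\sup_t\P_l(|Y-t|\le s/4)\le C(\omega J)^{-1/2}+L^2/n.
\]
By Chebyshev's inequality, each of $\xi\cdot w$ and $\xi\cdot w'$ is therefore within
\[
C(\omega J)^{-1/2}+L^2/n+64\gamma^{-2}(1-\gamma^2)^{L-J}\le\kappa/2
\]
of $Y$ in the Kolmogorov distance.
\end{proof}

When $l/n$ is small, we argue differently. Forcing a few pluses provides a little room in the radius, which absorbs the error of a weak approximation.

\begin{lemma}\label{lem:sparse}
For any $\kappa\in(0,1)$ there are $q$ and $\beta_0>0$ with the following property. If $0\le l\le\beta_0n$ and $y\in\R^n$, then some $y'\in\R^n$ taking at most $q$ values satisfies
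\[
\P_l(|\xi-y'|^2\le r)\ge\P_l(|\xi-y|^2\le r)-\kappa\qquad\text{for all }r.
\]
\end{lemma}

\begin{proof}
For $l=0$ take $y'=0$. Otherwise, let $\beta:=l/n$ and write $y=\beta(\one+w)$. By \eqref{eq:id},
\[
|\xi-y|^2=R_l-\beta G(w),\qquad G(w):=2\xi\cdot w-\beta\sum_i(2w_i+w_i^2).
\]
Centring $w$ can only increase $G(w)$, so assume that $\sum w_i=0$. Put $v:=\beta|w|^2$, so that $G(w)=2\xi\cdot w-v$. If $v\ge4/\kappa$, then $\P_l(G(w)>0)\le4/v\le\kappa$, and $y'=\beta\one$ works. So let $v<4/\kappa$. Below, $o(1)$ refers to $\beta\to0$ with $\kappa$ fixed, and is uniform in everything else.

Let $W$ be a uniformly chosen entry of $w$, and let $V$ be the sum of $l$ independent copies of $W$. We use Hoeffding's coupling \cite{Ho}: complete the set of the indices drawn to an $l$-set $S$, uniformly at random. By symmetry, $\E(V\mid S)=\xi\cdot w$. Hence
\begin{equation}\label{eq:couple}
\E(V-\xi\cdot w)^2=\Var V-\Var_l(\xi\cdot w)\le\beta^2|w|^2.
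\end{equation}
This holds for non-centred vectors as well.

Put $\gamma:=\kappa/20$. The laws with second moment at most $4/\kappa$ form a weakly compact set. So, there is a finite set $\Gamma\subset\R$, depending only on $\kappa$, such that two of these laws are at L\'evy distance less than $\gamma$ whenever their characteristic functions agree on $\Gamma$.

By Carath\'eodory's theorem, there is a r.v.\ $W'$ supported on at most $q_0:=2|\Gamma|+3$ entries $c_j$ of $w$ that has the same mean, second moment, and characteristic function on $\Gamma$ as $W$. The sum $V'$ of $l$ independent copies of $W'$ is then at L\'evy distance less than $\gamma$ from $V$.

Let $w'\in\R^n$ have $\lfloor(1-\frac\kappa{2l})\,n\P(W'=c_j)\rfloor$ entries equal to $c_j$, for each $j$. Let it have $\lfloor\frac\kappa{2\beta}\rfloor$ further entries equal to $-1$, and zeros elsewhere. Since $\E W'=0$ and $|c_j|\le\sqrt{v/\beta}$, we have $\beta|w'|^2\le v+\kappa/2$ and
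\begin{equation}\label{eq:room}
\beta\sum_i(2w_i'+w_i'^2)\le v+2q_0\sqrt{\beta v}-\frac\kappa2+\beta=v-\frac\kappa2+o(1).
\end{equation}
The sum of $l$ independent uniformly chosen entries of $w'$ is within $\kappa/2+q_0\beta$ of $V'$ in total variation. Applying \eqref{eq:couple} to both $w$ and $w'$, we obtain for all $t$
\[
\P_l(\xi\cdot w\ge t)\le\P_l(\xi\cdot w'\ge t-3\gamma)+\gamma+\kappa/2+o(1).
\]
Since $6\gamma<\kappa/2$, it follows by \eqref{eq:room} that, for small $\beta$,
\[
\P_l(G(w)\ge g)\le\P_l(G(w')\ge g)+\kappa\qquad\text{for all }g.
\]
It remains to take $y':=\beta(\one+w')$.
\end{proof}

The last lemma combines exponential tilting with the Berry--Esseen inequality, as was done in \cite{P12}.

\begin{lemma}\label{lem:tilt}
Let $n,x\to\infty$ so that $x/\sqrt n\to\tau\in[0,1)$, and let $a$ be a maximizer for $M_n(x)$ with nonnegative entries. If $\tau=0$, then $M_n(x)\sim T_{k-1}$. If $\tau>0$, then $|\sqrt n\,a-\one|=O(1)$.
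\end{lemma}

\begin{proof}
Define $h$ by $\tanh h=x/\sqrt n$, and put $X:=h\sqrt n\ge x$, $u:=Xa$, and $t:=Xx$. Let $U:=u\cdot\tilde\vp$, where the signs $\tilde\vp_i$ are independent with means $\tanh u_i$. Put
\[
F(u):=\E e^{t-U}\mathrm I\{U\ge t\}\le1,\qquad
\Delta:=n\ln\cosh h-\sum_i\ln\cosh u_i.
\]
Tilting the sums with weights $u$ and $h\one$ gives
\begin{equation}\label{eq:tilt}
1\le\frac{M_n(x)}{T_{k-1}}=\frac{e^{-\Delta}F(u)}{F(h\one)}.
\end{equation}
Recall that $\ln\cosh\sqrt s=\sum_{m\ge1}\ln\big(1+\frac{4s}{\pi^2(2m-1)^2}\big)$. Bound each of these concave terms by its tangent at $s=h^2$, and keep the remainder for $m=1$. Since $\sum u_i^2=nh^2$ and $h$ is bounded, this gives, for some constant $c>0$,
\begin{equation}\label{eq:Delta}
\Delta\ge c\sum_i\frac{(u_i^2-h^2)^2}{1+u_i^2}\ge c\min(1,h^2)\,|u-h\one|^2.
\end{equation}
The function $s\mapsto e^{t-s}\mathrm I\{s\ge t\}$ has integral $1$ and total variation $2$. Let $\sigma^2:=\Var U=\sum u_i^2\sech^2u_i$. Then the Berry--Esseen inequality yields
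\begin{equation}\label{eq:BE}
F(u)\le\frac1{\sqrt{2\pi}\,\sigma}+\frac C{\sigma^3}\sum_iu_i^3\sech^2u_i.
\end{equation}
For the weights $h\one$, the tilted sum has mean $t$ and standard deviation $X/\cosh h$.

Let $\tau=0$. Then $h\to0$, and the Berry--Esseen inequality gives $F(h\one)\sim1/(\sqrt{2\pi}X)$, because $n^{-1/2}=o(1/X)$. So $\Delta=O(\ln X)$ by \eqref{eq:tilt}, and \eqref{eq:Delta} implies
\[
K:=\sum_i\frac{u_i^4}{1+u_i^2}\le2h^2X^2+\frac{2\Delta}c=o(X^2).
\]
Next, $0\le X^2-\sigma^2=\sum u_i^2\tanh^2u_i\le2K$. Also, $\sum u_i^3\sech^2u_i\le\sigma\sqrt K$ by the Cauchy--Schwarz inequality. So $F(u)\le(1+o(1))/(\sqrt{2\pi}X)$ by \eqref{eq:BE}, and the ratio in \eqref{eq:tilt} tends to $1$.

Let $\tau>0$. By the de Moivre--Laplace local limit theorem, $F(h\one)$ is at least a positive constant times $n^{-1/2}$. Hence $\Delta=O(\ln n)$. By \eqref{eq:Delta}, all but $O(\ln n)$ of the $u_i$ lie in $[h/2,2h]$, so that $\sigma^2$ is of order $n$. Now \eqref{eq:BE} gives $F(u)=O(n^{-1/2})$. So $\Delta=O(1)$ by \eqref{eq:tilt}, and it remains to use \eqref{eq:Delta} again.
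\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
If the theorem is false, then there is a sequence of triples $(q,n,x)$ with $q\to\infty$ and $x\le\sqrt n$ along which $M_n^{(q)}(x)/M_n(x)$ stays below a constant less than $1$. Necessarily $n>q$. Passing to a subsequence, we may assume that one of the five cases below occurs. In each of them we show that the ratio tends to $1$ along a further subsequence. Since $q\to\infty$, Lemmas~\ref{lem:dense} and~\ref{lem:sparse} may be used with any fixed $\kappa$.

\emph{Case 1: $x$ is bounded from above.} By the central limit theorem, $M_n(x)$ is bounded away from $0$. Also, $n/4\le|S|\le3n/4$ with probability tending to $1$. Since $a\cdot\vp=\sum a_i-2\xi\cdot a$, it is enough to apply Lemma~\ref{lem:dense} to a maximizer $a$.

\emph{Case 2: $x\to\infty$ and $x/\sqrt n\to0$.} Here $M_n^{(1)}(x)\sim M_n(x)$ by Lemma~\ref{lem:tilt}.

\emph{Case 3: $x/\sqrt n\to\tau\in(0,1)$.} Take $a$ as in Lemma~\ref{lem:tilt}, and put $w:=\one-\sqrt n\,a$. Then $|w|=O(1)$ and $\sum w_i=|w|^2/2=O(1)$. On the $l$-sets, the inequality $a\cdot\vp\ge x$ implies $\xi\cdot w\ge l-k$. By \eqref{eq:mom}, $\E_le^{\lambda\xi\cdot w}=O(1)$ for each fixed $\lambda$, uniformly in $l$.

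Fix $\lambda$ so that $e^{-\lambda}\le\alpha/2$ along the sequence. Then $O(2^{-j})\binom nk$ sets of size $k+j$ satisfy $a\cdot\vp\ge x$. There are at most $\rho^j\binom nk$ sets of size $k-j$, and $\rho\to\frac{1-\tau}{1+\tau}\in(0,1)$. Since $N\ge\rho\binom nk$, the sizes $l$ with $|l-k|>J$ contribute an arbitrarily small proportion of $N$ if $J$ is a large constant. For fixed $J$, the total number of sets of the remaining sizes is $O(N)$. It remains to apply Lemma~\ref{lem:dense} to $a$.

\emph{Case 4: $\alpha\to0$ and $\eta\to0$.} If $\eta/\alpha\to\infty$, then in \eqref{eq:lower} one has $m\sim1/\eta$ and $m\alpha\to0$. So $N_2\sim N$ by \eqref{eq:upper}. If $\eta/\alpha$ is bounded, then $\binom nk=O(N)$ by \eqref{eq:lower}. By \eqref{eq:upper}, all but $o(N)$ members of an optimal $A(y)$ are $k$-sets, and Lemma~\ref{lem:sparse} with $l=k$ applies.

\emph{Case 5: $\alpha\to0$ and $\eta\to\eta_*>0$.} Apply Lemma~\ref{lem:layers} to an optimal centre, with $\delta:=\min(\frac1{200},\frac{\eta_*}{10})$. The number of light members is $O(\alpha^2)\binom nk=o\big(\binom n{k-1}\big)$. If $b\ge1$ along a subsequence, then the same is true of the heavy members. Then $N\sim\binom n{k-1}\le N_1$.

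So let $b=0$, which means that $|I|<16/\delta^2$. The members with $|S\setminus I|\ge k$ are light. There are at most $2^{|I|}\sum_{i\le k-2}\binom ni=o\big(\binom n{k-1}\big)$ members with $|S\setminus I|\le k-2$. Thus, all but $o(N)$ members satisfy $|S\setminus I|=k-1$.

Keep $y$ unchanged on $I$, and apply Lemma~\ref{lem:sparse} with $l=k-1$ on $[n]\setminus I$. Its conclusion holds for all radii at once, and hence for each possible trace $S\cap I$. The new centre takes a bounded number of values. The number of members with $|S\setminus I|=k-1$ drops by at most $2^{|I|}\kappa\binom n{k-1}\le2^{|I|}\kappa N$. Since $|I|$ is bounded and $\kappa$ is arbitrary, the proof is complete.
\end{proof}

Let us return to the dimension-free question in \cite{P15}. Taking the supremum over $n$ in Theorem~\ref{th:3} shows that $\sup_nM_n^{(q)}(x)/M(x)\to1$ as $q\to\infty$, uniformly in $x\in\R$. Whether this ratio is identically $1$ for some $q$ is not settled here. In particular, Proposition~\ref{prop} does not decide the case $q=2$, since at its thresholds equal weights in higher dimensions do exponentially better.

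Some finite-dimensional questions also remain. It is natural to ask whether the restriction $n\ge400$ in Theorem~\ref{th:1} can be relaxed to $n\ge9$. By Theorem~\ref{th:2} and Proposition~\ref{prop}, the best constant in the comparison of $M_n$ with $M_n^{(2)}$ is finite and at least $\frac98$, but its value is not determined. Finally, one may ask how fast $q$ must grow in Theorem~\ref{th:3} as $\kappa\downarrow0$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BD}
V.~K. Bentkus and D.~Dzindzalieta.
A tight Gaussian bound for weighted sums of Rademacher random variables.
\emph{Bernoulli}, 21(2):1231--1237, 2015.

\bibitem{E}
M.~L. Eaton.
A note on symmetric Bernoulli random variables.
\emph{Ann. Math. Statist.}, 41:1223--1226, 1970.

\bibitem{Ho}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{H}
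T.~H\"oglund.
Sampling from a finite population. A remainder term estimate.
\emph{Scand. J. Statist.}, 5:69--71, 1978.

\bibitem{KK}
N.~Keller and O.~Klein.
Proof of Tomaszewski's conjecture on randomly signed sums.
\emph{Adv. Math.}, 407:108558, 2022.

\bibitem{P99}
I.~Pinelis.
Fractional sums and integrals of $r$-concave tails and applications to comparison probability inequalities.
In \emph{Advances in stochastic inequalities}, volume 234 of \emph{Contemp. Math.}, pages 149--168. Amer. Math. Soc., 1999.

\bibitem{P07}
I.~Pinelis.
Exact inequalities for sums of asymmetric random variables, with applications.
\emph{Probab. Theory Related Fields}, 139:605--635, 2007.
Numbering as in arXiv:math/0602556.

\bibitem{P12}
I.~Pinelis.
An asymptotically Gaussian bound on the Rademacher tails.
\emph{Electron. J. Probab.}, 17(35):1--22, 2012.

\bibitem{P15}
I.~Pinelis.
On the supremum of the tails of normalized sums of independent Rademacher random variables.
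\emph{Statist. Probab. Lett.}, 99:131--134, 2015. arXiv:1204.1761.

\bibitem{R}
B.~A. Rogozin.
An estimate for concentration functions.
\emph{Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem{S}
R.~A. Servedio.
Every linear threshold function has a low-weight approximator.
\emph{Comput. Complexity}, 16:180--209, 2007.

\bibitem{Z}
A.~V. Zhubr.
On one extremal problem for $N$-cube. 2012. Cited after \cite{P15}.

\end{thebibliography}
}

\end{document}
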